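# Score-Based Causal Discovery of Overcomplete Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning causal relations among linear Gaussian latent variables have relied on measurement structures with many indicators per latent variable. With $m$ measured variables they allow $O(m)$ latent variables, although there are $m(m-1)/2$ covariances to learn from. We show that asymptotically all of these covariances can be used. Take any latent DAG of degree at most $m/\mathrm{polylog}(m)$ and measure it through an unknown sparse random loading pattern. If the graph has at most $(1-\varepsilon)m^2/2$ edges in expectation, then with high probability a single generic covariance matrix identifies the number of latent variables, the loadings, and the Markov equivalence class. A BIC score recovers the structure with no restriction on the search space. The constant $1/2$ is optimal. The result allows $m^{2-o(1)}$ causally related latent variables, and it covers models with no conditional independence or rank constraint at all. It follows from a deterministic theorem that turns algebraic equivalence into Markov equivalence. That theorem also yields explicit identifiable models with $\Theta(m^2)$ latent variables.

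## 1 Introduction

Many causal questions concern quantities that are seen only through noisy measurements, each of which may respond to several of them. A basic issue is how large a hidden causal system can be reconstructed from a given number of measurements. In the linear Gaussian case, counting gives an upper limit: a model with more parameters than the covariance matrix has entries cannot be identified (Bollen, 1989).

Constraint-based methods stay far below this limit. They locate latent variables through vanishing tetrads (Silva et al., 2003; 2006) or other rank deficiencies (Huang et al., 2022; Dong et al., 2024), and they need pure children to produce those deficiencies. Anandkumar et al. (2013) replace purity by graph expansion, but require a loading matrix of full column rank. Overcomplete models, which have more latent than measured variables, are well understood when the noise is non-Gaussian (Dai et al., 2026). For Gaussian noise, the sharpest parameter identifiability results concern independent factors with a known loading pattern (Bekker & ten Berge, 1997; Sturma et al., 2025).

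Score-based methods have access to more information. Ng et al. (2024) showed that minimizing the degrees of freedom recovers *all* equality constraints of the true structure. They proposed, as a general recipe, to find conditions under which this algebraic equivalence determines the graph. They carried the recipe out for 1-factor and hierarchical models, and Dong et al. (2026) did so for generalized $N$ factor models. In each case the search is confined to the assumed class, identification comes from rank constraints, and there are $O(m)$ latent variables. This leaves open whether the remaining equality constraints allow anything substantially new to be identified. We show that they allow identification up to the counting limit.

**Contributions.**

- We give a checkable condition on the true structure under which every algebraically equivalent structure is Markov equivalent to it or has more latent variables (Theorem 1). The competing structure is arbitrary.
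- We deduce that a BIC score is consistent over all structures, with no bound on the number of latent variables and no dimension computation (Theorem 2).
- We show that every latent DAG of bounded degree on $n$ variables can be identified from $O(\sqrt n)$ measured variables (Theorem 3).
- For random sparse measurements, we prove that the parameter count is the sharp threshold for identification (Theorem 4). This includes models that have no rank constraints (Proposition 3).

**Notations.** We write $[m]=\{1,\dots,m\}$, $e_i$ for a standard basis vector, and $x\circ y=xy^\top+yx^\top$. The symbol $\equiv$ means equality off the diagonal, and $\mathbb S$ is the space of complex symmetric matrices modulo diagonal matrices. The number of edges of $\mathcal G$ is $|\mathcal G|$, and a minus sign denotes deletion of variables. For a latent variable $v$, $\mathrm{ch}(v)$ is its set of *measured* children and $\mathrm{ne}(v)$ its set of *latent* neighbors. The parents of a measured variable $i$ are $\mathrm{pa}(i)$. A set of latent variables *can be matched into* $Y\subseteq[m]$ if its members can be assigned distinct children in $Y$.

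## 2 Latent Variable Causal Models

### 2.1 Preliminaries and Problem Setting

We use the model of Ng et al. (2024). Measured variables $X\in\mathbb R^m$ and latent variables $L\in\mathbb R^n$ satisfy
$$L=CL+E_L,\qquad X=BL+E_X. \tag{1}$$
The noise terms are independent and Gaussian, with positive diagonal covariance matrices $\Omega_L$ and $\Omega_X$. A DAG $\mathcal G$ specifies the supports of $B$ and $C$. Thus
$$\Sigma_X=B\Phi B^\top+\Omega_X,\qquad \Phi=(I-C)^{-1}\Omega_L(I-C)^{-\top}. \tag{2}$$
Let $\mathbb G^m$ be the set of all such DAGs, with any number $n(\mathcal G)$ of latent variables. Markov equivalence is understood up to relabeling of the latent variables. A *rescaling* $(B,\Phi)\mapsto(B\Lambda^{-1},\Lambda\Phi\Lambda)$, with $\Lambda$ diagonal and invertible, leaves $\Sigma_X$ unchanged.

Let $V(\mathcal G)\subseteq\mathbb S$ be the Zariski closure of the matrices (2). It is irreducible and defined over $\mathbb Q$. Since $\Omega_X$ is free, two structures are *algebraically equivalent*, meaning that they impose the same equality constraints, exactly when their varieties coincide. The degrees of freedom are $\dim(\mathcal G)=m+\dim V(\mathcal G)$. Rescaling to $\Omega_L=I$ shows that $\dim V(\mathcal G)\le|\mathcal G|$.

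### 2.2 Formulation of Scoring Functions

Let $S$ be the empirical covariance matrix of $T$ i.i.d. samples. The score $\mathrm{score}_{\dim}(\mathcal G)$ of Ng et al. equals $\dim(\mathcal G)$ if $\mathcal G$ can generate $S$, and is infinite otherwise.

For finite samples, put $\mathcal L(\Sigma)=\frac T2\big(\operatorname{tr}(S\Sigma^{-1})+\log\det\Sigma\big)$ and
$$\mathrm{score}_{\mathrm{BIC}}(\mathcal G)=\inf_{\Sigma\text{ generated by }\mathcal G}\mathcal L(\Sigma)+\frac{\log T}{2}\Big(|\mathcal G|+m+\frac{n(\mathcal G)}{n(\mathcal G)+1}\Big). \tag{3}$$
This score counts parameters in place of degrees of freedom. The last term is less than one, and it breaks ties in favor of fewer latent variables.

## 3 Score-Based Identification without Restricting the Search Space

### 3.1 Regular Structures and Spare Measurements

Let $b_v$ be the column of $B$ belonging to the latent variable $v$.

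**Definition 1 (Regularity).** A structure $\mathcal G$ is *regular* if, for generic $B$, the $|\mathcal G|$ matrices
$$e_i\circ b_v\quad(i\in\mathrm{ch}(v)),\qquad b_u\circ b_v\quad(u,v\text{ adjacent latent variables}) \tag{4}$$
are linearly independent in $\mathbb S$.

These are the derivatives of $\Sigma_X$ with respect to the edge coefficients at $C=0$, $\Omega_L=I$. A regular structure therefore has $\dim(\mathcal G)=|\mathcal G|+m$. Our structural assumption asks that regularity survive the loss of a few measurements.

**Assumption 1 (Spare measurements).** For every latent variable $v$ and all measured variables $i,j$, possibly equal:

1. The structure $\mathcal G-v-(\mathrm{ch}(v)\cup\{i\})$ is regular.
2. The set $(\mathrm{pa}(i)\cup\mathrm{pa}(j)\cup\mathrm{ne}(v))\setminus\{v\}$ can be matched into $[m]\setminus(\mathrm{ch}(v)\cup\{i,j\})$.
3. For every set $U$ of at most two other latent variables, $|\mathrm{ch}(v)\setminus\bigcup_{u\in U}\mathrm{ch}(u)|\ge4$.

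We refer to these conditions as (A1)–(A3). They depend only on the skeleton, and they can be checked in randomized polynomial time by computing ranks and matchings. They are preserved when a latent variable is deleted. They do not require $B$ to have full column rank.

### 3.2 From Algebraic Equivalence to Markov Equivalence

**Theorem 1 (Markov equivalence).** *Suppose that $\mathcal G$ satisfies Assumption 1, and let $\mathcal G'\in\mathbb G^m$ be algebraically equivalent to $\mathcal G$. Then $n(\mathcal G')\ge n(\mathcal G)$. If equality holds, $\mathcal G'$ and $\mathcal G$ are Markov equivalent.*

The proof is in Appendices B.1–B.3. It reads the latent variables from the local geometry of $V(\mathcal G)$. Changing one loading moves $\Sigma_X$ within one row and column, and the tangent vectors of this form reveal $\operatorname{Cov}(X,L_v)$. Changing two loadings adds a second-order term that reveals $\operatorname{Cov}(L_u,L_v)$. So the $n\times n$ latent covariance matrix is determined even when $n$ is much larger than $m$.

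The main difficulty is that $\mathcal G'$ may contain latent variables with few or no measured children. We handle it by removing corresponding latent variables from the two structures, one at a time.

### 3.3 Consistency of Score-Based Search

**Theorem 2 (Correctness).** *Suppose that the true DAG $\mathcal G^*$ satisfies Assumption 1. For Lebesgue-almost all values of its parameters, the following hold.*

*(a) When $S=\Sigma_X$, the minimizers of $\mathrm{score}_{\dim}$ over $\mathbb G^m$ with the fewest latent variables form the Markov equivalence class of $\mathcal G^*$.*

*(b) With probability tending to one as $T\to\infty$, the minimizers of $\mathrm{score}_{\mathrm{BIC}}$ over $\mathbb G^m$ form that same class.*

*(c) Every parameterization of a structure in this class that generates $\Sigma_X$ has the true $\Omega_X$ and, up to relabeling and rescaling, the true $B$ and $\Phi$.*

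The proof is in Appendix B.4. Appendix A.1 explains why ties must be broken.

## 4 Linear Models with Pure Pairs

A pure child reserves a measured *variable* for one latent variable. It suffices to reserve measured *pairs*, of which there are quadratically many.

**Assumption 2 (Pure pairs).** Each latent variable has at least six measured children. In the skeleton, any two measured variables are joined by at most one path with at most three edges.

**Proposition 1.** *Assumption 1 holds under Assumption 2. It also holds whenever each latent variable has four measured children with no other parent.*

**Theorem 3 (Quadratically many latent variables).** *Consider any DAG on $n$ latent variables with maximum degree $\Delta$. If*
$$m\ge42(\Delta+1)\sqrt n+169(\Delta+1)^2,$$
*a greedy procedure gives each latent variable six children among $m$ measured variables so that Assumption 2 holds. Theorem 2 then applies.*

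Both proofs are in Appendix B.5. The learner does not need to know the design. The order $\sqrt n$ is optimal, since identifying the parameters requires $|\mathcal G|\le m(m-1)/2$.

## 5 Linear Models with Random Measurements

We now show that no design is needed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $m^{-\omega(1)}$ as $m\to\infty$.

**Assumption 3 (Random measurements).** The latent DAG is arbitrary, with $n$ variables, $\nu$ edges, and maximum degree $\Delta\le m/\log^{20}m$. Each edge from a latent to a measured variable is present independently with probability $p=k/m$, where $\log^{20}m\le k\le m/\log^{20}m$.

The expected number of edges is $nk+\nu$. We have not optimized the exponent 20.

### 5.1 Degrees of Freedom

Even sparse factor models with independent factors can have fewer degrees of freedom than parameters (Drton et al., 2023). For random measurements, this does not happen until the model is nearly saturated.

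**Proposition 2 (Degrees of freedom).** *Fix $\varepsilon\in(0,1)$. Under Assumption 3, if $nk+\nu\le(1-\varepsilon)m^2/2$, then w.o.p. $\mathcal G$ is regular. In particular, $\dim(\mathcal G)=|\mathcal G|+m$.*

The proof is in Appendix B.6.

### 5.2 Consistency up to the Counting Bound

**Theorem 4 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$, and let $\mathcal G^*$ follow Assumption 3.*

*(a) If $nk+\nu\le(1-\varepsilon)m^2/2$, then w.o.p. $\mathcal G^*$ satisfies Assumption 1, so all conclusions of Theorem 2 hold.*

*(b) If $nk+\nu\ge(1+\varepsilon)m^2/2$, then w.o.p. generic parameters of $\mathcal G^*$ are not identifiable up to rescaling, even locally. Moreover, $\mathcal G^*$ does not minimize $\mathrm{score}_{\mathrm{BIC}}$ for any positive definite $S$.*

In much of the identifiable range, rank tests carry no information.

**Proposition 3 (No rank constraints).** *Under Assumption 3, suppose that $n\ge m\log^2m$ and $nk^2\ge m^2\log^2m$. Then w.o.p. every square submatrix of $\Sigma_X$ is nonsingular for almost all parameters.*

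Both proofs are in Appendix B.7.

To illustrate, take $m^{3/2}$ latent variables, any DAG among them of degree at most $\sqrt m/5$, and $k=\sqrt m/3$. Each measured variable then has about $m/3$ parents. The model has no conditional independence, tetrad, or rank constraint, so a method based on these constraints cannot distinguish it from the saturated model. The score (3) nevertheless recovers its Markov equivalence class.

## 6 Conclusion and Discussion

For almost all sparse measurement structures, counting parameters is asymptotically sufficient for learning a linear Gaussian latent causal model. Score-based identification therefore reaches structures that are invisible to rank constraints.

The results concern global minimizers in the large sample limit. We prove no bound on running time or sample size. Assumption 1 is sufficient but not necessary. It requires each true latent variable to have at least four measured children, so it does not subsume the three-indicator or hierarchical results of Ng et al. (2024). Efficient search and overcomplete hierarchies remain open.

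# Supplementary Material

## A Further Discussions

### A.1 Breaking Ties

Suppose that three latent variables are mutually adjacent and have no other latent neighbors. Replace their three edges by a new common parent. This changes neither the variety nor the number of edges. Hence a preference for fewer latent variables is needed in Theorem 2.

### A.2 Related Techniques

The principle that redundancy gives uniqueness appears in factor analysis (Anderson & Rubin, 1956), rigidity theory (Tanigawa, 2015), and tensor decomposition (Casarotti & Mella, 2023). Comparing two representations through their common tangent space follows Connelly (2005) and Gortler et al. (2019).

The step from a minimal fit to algebraic equivalence is the argument of Ghassami et al. (2020) and Ng et al. (2024). Asiaee et al. (2026) give an edge-counting version for mixed graphs. The degenerations in Appendix B.6 are in the spirit of Draisma (2008) and Abo et al. (2009). Dasarathy et al. (2015) obtain a similar quadratic compression when $B$ is known and $\Phi$ is sparse. Here $B$ is unknown and $\Phi$ may be dense.

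## B Proofs

### B.1 Generic Points and Regularity

A *parameter point* of $\mathcal G$ is a pair $\theta=(B,\Phi)$ as in (2), with complex coefficients and $\Omega_L$ invertible. Put $\Sigma(\theta)=B\Phi B^\top$ and $s_v=B\Phi e_v$. We call $\theta$ *generic* if, after some rescaling, the free entries of $(B,C,\Omega_L)$ are algebraically independent over $\mathbb Q$. Almost all real parameter points are generic.

The *edge derivatives* of $\Sigma(\theta)$ are $e_i\circ s_v$ for an edge $v\to i$, and $B(I-C)^{-1}e_v\circ s_u$ for a latent edge $u\to v$. We use four standard facts.

**(F1)** If $\theta$ is generic for $\mathcal G$ and $\Sigma(\theta)\in V(\mathcal G')$, then $V(\mathcal G)\subseteq V(\mathcal G')$. Indeed, a polynomial over $\mathbb Q$ that vanishes at $\Sigma(\theta)$ vanishes for all parameters.

**(F2)** If $V(\mathcal G)=V(\mathcal G')$ and $\theta'$ is generic for $\mathcal G'$, then $\Sigma(\theta)\equiv\Sigma(\theta')$ for some generic $\theta$ of $\mathcal G$. To see this, take any generic $\theta_0$ of $\mathcal G$. The off-diagonal entries of $\Sigma(\theta_0)$ and $\Sigma(\theta')$ satisfy the same polynomial relations over $\mathbb Q$. An automorphism of $\mathbb C$ therefore carries the former to the latter, and we apply it to $\theta_0$.

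**(F3)** For generic $\theta$, the point $\Sigma(\theta)$ is smooth on $V(\mathcal G)$, and its Zariski tangent space $\mathcal T$ is spanned by the edge derivatives. This is generic smoothness; the derivatives in $\Omega_L$ are redundant by rescaling. If $\mathcal G$ is regular, the edge derivatives are independent.

**(F4)** If $P$ can be matched into $Y$, then at a generic point the restrictions $(s_u|_Y)_{u\in P}$ are independent, and so are $(b_u|_Y)_{u\in P}$. To check this, specialize $\Phi$ to $I$ and $B$ to the matching.

We also use the identity
$$\Sigma(B+x\ell^\top,\Phi)=\Sigma(B,\Phi)+x\circ B\Phi\ell+(\ell^\top\Phi\ell)\,xx^\top. \tag{5}$$

Finally, we use the *triangle rule*. Suppose that $b$ is nonzero on three coordinates and $\delta\circ b$ vanishes on the three pairs among them. Then $\delta$ vanishes on these coordinates, because the ratios $\delta_i/b_i$ have pairwise sums zero.

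**Lemma 1.** *Under Assumption 1, $\mathcal G-J$ is regular if $J$ is empty, a single measured variable, or $\mathrm{ch}(v)\cap\mathrm{ch}(v')$ with $v\ne v'$.*

*Proof.* The case $n=0$ is trivial, and parentless measured variables do not affect regularity. So assume $J\subseteq\mathrm{ch}(v)$. Put $Y=\mathrm{ch}(v)\setminus J$ and $R=[m]\setminus\mathrm{ch}(v)$. By (A3), $|Y|\ge3$, and $Y\not\subseteq\mathrm{ch}(u)$ for $u\ne v$.

Consider a relation
$$\sum_u\delta_u\circ b_u+\sum_{\{u,u'\}} c_{uu'}\,b_u\circ b_{u'}\equiv0$$
on $R\cup Y$. Here $\delta_u$ is supported on $\mathrm{ch}(u)\setminus J$, and $c_{uu'}=0$ for nonadjacent pairs.

The entries in $R\times R$ and (A1) give $\delta_u|_R=0$ and $c_{uu'}=0$ for $u,u'\ne v$. For $h\in Y$, the entries in $\{h\}\times R$, together with (A2) and (F4), then give
$$(\delta_u)_h+B_{hv}c_{uv}=0\qquad(u\ne v).$$
Choosing $h\notin\mathrm{ch}(u)$ yields $c_{uv}=0$. Hence $\delta_u=0$ for $u\neq v$. The triangle rule gives $\delta_v=0$. ∎

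### B.2 Transporting Latent Variables

Primes refer to a second structure $\mathcal G'$.

**Lemma 2 (Transport).** *Let $\theta$ be generic for $\mathcal G$. Let $R$ be a set of measured variables such that, for all $i,j\in R$:*

*(i) $\dim V(\mathcal G)-\dim V(\mathcal G-i)\le|\mathrm{pa}(i)|$;*

*(ii) $\mathrm{pa}(i)\cup\mathrm{pa}(j)$ can be matched into the measured variables other than $i,j$.*

*Suppose that $V(\mathcal G')\subseteq V(\mathcal G)$, and let $\theta'$ be any parameter point of $\mathcal G'$ with $\Sigma(\theta')\equiv\Sigma(\theta)$. Let $W$ be the set of latent variables of $\mathcal G'$ with at least two children in $R$. Then there are vectors $\ell_w$, $w\in W$, supported on the common parents in $\mathcal G$ of $\mathrm{ch}'(w)\cap R$, such that*
$$s'_w=B\Phi\ell_w,\qquad \Phi'_{w\tilde w}=\ell_w^\top\Phi\ell_{\tilde w}\qquad(w,\tilde w\in W).$$
*If $i\in R$ and $\mathrm{pa}'(i)\subseteq W$, then $B_{i,:}=\sum_wB'_{iw}\ell_w^\top$.*

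*Proof.* Let $i\in R$. Deleting row and column $i$ maps $\mathcal T$ onto the tangent space of $V(\mathcal G-i)$. By (i), the kernel has dimension at most $|\mathrm{pa}(i)|$. It contains the matrices $e_i\circ s_u$, $u\in\mathrm{pa}(i)$, which are independent by (ii). Hence
$$e_i\circ s\in\mathcal T\ \Longrightarrow\ s\in\operatorname{span}\big(e_i,\ s_u:u\in\mathrm{pa}(i)\big). \tag{6}$$

For distinct $i,j\in R$, the vectors $e_i$, $e_j$, and $s_u$ with $u\in\mathrm{pa}(i)\cup\mathrm{pa}(j)$ are independent by (ii). This has two consequences. First, $e_i\circ e_j\notin\mathcal T$. Second, the spans in (6) for $i$ and $j$ intersect in $\operatorname{span}(s_u:u\in\mathrm{pa}(i)\cap\mathrm{pa}(j))$.

Varying $B'_{iw}$ traces a curve in $V(\mathcal G)$, so $e_i\circ s'_w\in\mathcal T$ for $i\in\mathrm{ch}'(w)$. For $w\in W$, fix one child in $R$ and intersect its span with that of each other child in $R$. This gives $s'_w=B\Phi\ell_w$ with the stated support.

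Now let $w,\tilde w\in W$, possibly equal. Choose distinct $i\in\mathrm{ch}'(w)\cap R$ and $j\in\mathrm{ch}'(\tilde w)\cap R$. Add $\alpha e_i\ell_w^\top+\beta e_j\ell_{\tilde w}^\top$ to $B$, which respects its support. Likewise add $\alpha e_ie_w^\top+\beta e_je_{\tilde w}^\top$ to $B'$. By (5), the variety $V(\mathcal G)$ contains
$$\Sigma(\theta)+\alpha\,e_i\circ s'_w+\beta\,e_j\circ s'_{\tilde w}+\alpha\beta\,c\,e_i\circ e_j$$
for all $\alpha,\beta$, both when $c=\ell_w^\top\Phi\ell_{\tilde w}$ and when $c=\Phi'_{w\tilde w}$.

Since $e_i\circ e_j\notin\mathcal T$, some polynomial $f$ vanishing on $V(\mathcal G)$ has $df(e_i\circ e_j)\ne0$ at $\Sigma(\theta)$. Substitute the displayed matrix into $f$. The coefficient of $\alpha\beta$ gives
$$c\,df(e_i\circ e_j)+d^2f(e_i\circ s'_w,\ e_j\circ s'_{\tilde w})=0.$$
This determines $c$, so its two values agree.

Finally, column $i$ of the covariance matrix gives $\sum_uB_{iu}s_u=\sum_wB'_{iw}s'_w$ modulo $e_i$. Independence yields the last claim. ∎

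Under Assumption 1, Lemma 2 applies with $R=[m]$. Condition (i) follows from Lemma 1. For (ii), apply (A2) with any $v$, and match $v$ itself into $\mathrm{ch}(v)\setminus\{i,j\}$.

### B.3 Proof of Theorem 1

**Lemma 3 (Peeling).** *Suppose that $\mathcal G$ satisfies Assumption 1 and $V(\mathcal G')=V(\mathcal G)$. Let $w$ be a latent variable of $\mathcal G'$ with no latent child and at least two measured children. Then $\mathrm{ch}'(w)$ has exactly one common parent $v$ in $\mathcal G$. Moreover, there is a set $H\subseteq[m]$ with $|H|\le1$ such that deleting from $\mathcal G'$ the edges $w\to i$, $i\notin H$, gives a structure $\mathcal G''$ with $V(\mathcal G'')=V(\mathcal G-v)$.*

*Proof.* Take $\theta'$ with algebraically independent parameters, and put $b'=B'e_w$. For $t=0,1,2,\dots$, let $\theta'_t$ be obtained by adding $t$ to the noise variance of $w$. This point is generic. The change adds $tb'b'^\top$ to the covariance matrix, $tb'$ to $s'_w$, and $t$ to $\Phi'_{ww}$. By (F2), choose generic points $\theta_t=(B_t,\Phi_t)$ of $\mathcal G$ with $\Sigma(\theta_t)\equiv\Sigma(\theta'_t)$. Write $\theta=(B,\Phi)$ for $\theta_0$.

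*Step 1: the common parent.* Lemma 2 gives a vector $\ell_w$, which is nonzero because $\Phi'_{ww}\ne0$. So a common parent $v$ exists.

Suppose that $v'$ is another, and put $J=\mathrm{ch}(v)\cap\mathrm{ch}(v')\supseteq\mathrm{ch}'(w)$. The tangent vector $b'b'^\top$ is a combination of edge derivatives, and it vanishes outside $J\times J$. Since $\mathcal G-J$ is regular, only edges into $J$ occur in the combination. Thus
$$b'b'^\top\equiv\sum_{i\in J}e_i\circ y_i,\qquad y_i\in\operatorname{span}(s_u:u\in\mathrm{pa}(i)),$$
and each $y_i$ vanishes outside $J$. By (A2) and (A3), $\mathrm{pa}(i)$ can be matched into $[m]\setminus J$, so $y_i=0$. This is impossible, since $b'$ has two nonzero entries.

Hence $v$ is unique. Apply Lemma 2 to each pair $\theta_t,\theta'_t$, and rescale $v$ in $\theta_t$ so that $\ell_w=e_v$. Then $s_v=s'_w$, $\Phi_{vv}=\Phi'_{ww}$, and
$$\Sigma(\theta_t)\equiv\Sigma(\theta)+tb'b'^\top,\qquad s_v(\theta_t)=s_v+tb',\qquad(\Phi_t)_{vv}=\Phi_{vv}+t. \tag{7}$$

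*Step 2: only one entry of $\Phi$ changes.* Put $R=[m]\setminus\mathrm{ch}(v)$. Form $\mathcal G^v$ from $\mathcal G-\mathrm{ch}(v)$ by adding a measured variable $0$ whose only parent is $v$. Give the new edge a coefficient $x$ that is transcendental over all numbers chosen so far. Each $\theta_t$ then yields a generic point $\theta_t^v$ of $\mathcal G^v$.

Since $b'$ vanishes on $R$, (7) shows that all $\theta_t^v$ have the same image in $\mathbb S$. They are pairwise inequivalent under rescaling, because the invariants $x^2(\Phi_t)_{vv}$ differ. So the parameterization of $\mathcal G^v$ with $\Omega_L=I$ has an infinite fiber over a generic point, and
$$\dim V(\mathcal G^v)\le|\mathcal G^v|-1.$$

For $j\in R$, consider the matrices (4) of $\mathcal G^v-j$, omitting the edge $v\to0$. They consist of those of $\mathcal G-v-(\mathrm{ch}(v)\cup\{j\})$, which vanish in row $0$, and the matrices $x\,e_0\circ b_u$ for $u\in\mathrm{ne}(v)$. They are independent by (A1) and (A2). Hence
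$$\dim V(\mathcal G^v-j)\ge|\mathcal G^v|-|\mathrm{pa}(j)|-1.$$

Therefore $\mathcal G^v$ and $R$ satisfy condition (i) of Lemma 2, and (A2) gives condition (ii). Apply that lemma with $\mathcal G^v$ in both roles, comparing $\theta_t^v$ with $\theta_0^v$.

By (A3), each $u\ne v$ has at least four children in $R$ and is their only common parent. So $\ell_u$ is a multiple of $e_u$, and it is nonzero because $(\Phi_t)_{uu}\neq0$. Rescale these variables in $\theta_t$ so that $\ell_u=e_u$; this preserves (7). The lemma now shows that $\Phi_t$ and $\Phi$ agree outside row and column $v$. Coordinate $0$ of $s_u$ gives $(\Phi_t)_{uv}=\Phi_{uv}$. Together with the last claim of the lemma, we obtain
$$\Phi_t=\Phi+te_ve_v^\top,\qquad(B_t)_{R,:}=B_{R,:}. \tag{8}$$

*Step 3: marginalizing $v$.* We show that $\Phi_{-v}$, obtained by deleting row and column $v$, is a latent covariance matrix for $\mathcal G-v$.

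Fix a topological order. Let $u\ne v$ have latent parent set $P$, and let $a\notin P\cup\{v\}$ precede $u$. The minor with rows $\{a\}\cup P$ and columns $\{u\}\cup P$ vanishes for both $\Phi$ and $\Phi_1$. If $v\in P$, then by (8) the difference of these two minors is, up to sign, the minor of $\Phi$ with $P$ replaced by $P\setminus\{v\}$. So that minor vanishes, whether or not $v\in P$.

All principal minors of $\Phi$ are nonzero. Thus the residual of $u$, after regression on $P\setminus\{v\}$, has zero covariance with every earlier latent variable other than $v$. These residuals have a diagonal covariance matrix, which proves the claim.

*Step 4: comparing the loadings.* Put $b=b_v$, $\omega=1/(\Phi^{-1})_{vv}$, and $\eta=\omega\Phi^{-1}e_v$. Then $\eta_v=1$ and $\Phi\eta=\omega e_v$.

For $h\in\mathrm{ch}(v)$, let $d_h^\top$ be row $h$ of $B_1-B$. By (7) and (8), the entries in $\{h\}\times R$ give $B_{R,:}\Phi d_h=0$. We claim that if $d_h\ne0$, then $\eta$ is supported on $\mathrm{pa}(h)$ and $d_h$ is a multiple of $\eta$.

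Put $P=\mathrm{pa}(h)\setminus\{v\}$. Suppose that $\Phi_{[n]\setminus\{v\},\mathrm{pa}(h)}$ had full column rank. Its rows in $P$ are independent, so $\Phi_{P\cup\{u\},\mathrm{pa}(h)}$ would be invertible for some $u\notin\mathrm{pa}(h)$. By (A2), applied to $h$ and a child of $u$, the set $P\cup\{u\}$ can be matched into $R$. Specializing $B$ to this matching shows that $B_{R,:}\Phi_{:,\mathrm{pa}(h)}$ has full column rank at a generic point. This contradicts $d_h\ne0$.

So some nonzero vector supported on $\mathrm{pa}(h)$ is mapped by $\Phi$ into $\mathbb Ce_v$. That vector is a multiple of $\eta$. The kernel of $B_{R,:}\Phi_{:,\mathrm{pa}(h)}$ contains it, and has dimension at most one because $(s_u|_R)_{u\in P}$ are independent. The claim follows.

We can therefore write $B_1=B+\delta\eta^\top$. By (5) and (8),
$$s_v(\theta_1)=s_v+b+(1+\omega)\delta,$$
$$\Sigma(\theta_1)=\Sigma(\theta)+bb^\top+(1+\omega)\,\delta\circ b+(1+\omega)\,\delta\delta^\top.$$
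Comparing with (7) gives
$$b'=b+(1+\omega)\delta,\qquad\omega(1+\omega)\,\delta\delta^\top\equiv0.$$
Let $H$ be the support of $b'-b$. If $H$ is nonempty, then $\delta\delta^\top$ is diagonal. In that case $H=\{h\}$ for some $h\in\mathrm{ch}(v)$, and $\eta$ is supported on $\mathrm{pa}(h)$.

*Step 5: removing the common loadings.* Let $y$ equal $b=b'$ outside $H$ and zero on $H$. Since $s_v=s'_w$ and $\Phi_{vv}=\Phi'_{ww}$, identity (5) gives
$$\Sigma(\hat B,\Phi)\equiv\Sigma(B'-ye_w^\top,\Phi'),\qquad\hat B=B-ye_v^\top.$$
The right side comes from a generic point of $\mathcal G''$. The left side comes from a generic point of the structure $\hat{\mathcal G}$ obtained from $\mathcal G$ by reducing $\mathrm{ch}(v)$ to $H$. By (F1), $V(\mathcal G'')=V(\hat{\mathcal G})$.

Clearly $V(\mathcal G-v)\subseteq V(\hat{\mathcal G})$. For the reverse inclusion, let $B^\flat=\hat B$ if $H=\emptyset$, and $B^\flat=\hat B-b_he_h\eta^\top$ if $H=\{h\}$. Column $v$ of $B^\flat$ is zero, and its other columns respect $\mathcal G-v$. In the second case $\hat B\Phi\eta=\omega b_he_h$, so by (5) the modification changes only the diagonal. By Step 3,
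$$\Sigma(\hat B,\Phi)\equiv\Sigma(B^\flat,\Phi)\in V(\mathcal G-v).$$
Now (F1) gives $V(\hat{\mathcal G})\subseteq V(\mathcal G-v)$. ∎

*Proof of Theorem 1.* A latent variable with no latent child and at most one measured child can be *contracted*: delete it, and join its parents to that child if there is one. Contraction preserves the variety, because the noise of the deleted variable affects only the diagonal.

We use induction on $n'=n(\mathcal G')$, and write $n=n(\mathcal G)$. If $n'=0$, then $V(\mathcal G)=\{0\}$. Regularity and (A3) force $n=0$.

Otherwise, choose a latent variable $w$ of $\mathcal G'$ with no latent child. If $w$ has at most one measured child, contract it. Induction gives $n'-1\ge n$, and we are done.

If $w$ has at least two measured children, apply Lemma 3 and contract $w$ in $\mathcal G''$. The result has $n'-1$ latent variables and is algebraically equivalent to $\mathcal G-v$, which satisfies Assumption 1. Induction gives $n'\ge n$.

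Suppose that $n'=n$. By induction, the contracted structure is Markov equivalent to $\mathcal G-v$. Relabel accordingly, with $w=v$. Then
$$\mathrm{ch}(u)\setminus H\subseteq\mathrm{ch}'(u)\subseteq\mathrm{ch}(u)\qquad(u\ne v).$$
By (A3) and Lemma 3, every set $\mathrm{ch}'(u)$ has at least two elements, and $u$ is its only common parent in $\mathcal G$.

Apply Lemma 2 to generic points of $\mathcal G$ and $\mathcal G'$ with the same image. It gives $\ell_u=\lambda_ue_u$ for all $u$. With $\Lambda=\operatorname{diag}(\lambda_u)$,
$$B=B'\Lambda,\qquad\Phi'=\Lambda\Phi\Lambda. \tag{9}$$
No column of $B$ vanishes, so $\Lambda$ is invertible. Hence the measurement edges agree, and $\Phi$ and $\Phi'$ have the same vanishing minors.

At a generic point of a linear DAG model, the vanishing partial correlations are exactly the d-separations (Spirtes et al., 2001). So the two latent DAGs have the same skeleton and v-structures. The same then holds for $\mathcal G$ and $\mathcal G'$. ∎

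### B.4 Proof of Theorem 2

Let the true parameters be generic. By (F1), $\Sigma_X\in V(\mathcal G)$ implies $V(\mathcal G^*)\subseteq V(\mathcal G)$. By Lemma 1, we then have
$$|\mathcal G^*|=\dim V(\mathcal G^*)\le\dim V(\mathcal G)\le|\mathcal G|. \tag{10}$$
If the two dimensions agree, irreducibility gives $V(\mathcal G)=V(\mathcal G^*)$. Also, Markov equivalent structures generate the same covariance matrices and have the same scores.

**(a)** This follows from the preceding paragraph and Theorem 1.

**(b)** Let $\mathrm{pen}(\mathcal G)$ be the bracket in (3), and put $n=n(\mathcal G^*)$. The likelihood term of every structure is at least $\mathcal L(S)$. That of $\mathcal G^*$ is at most $\mathcal L(\Sigma_X)=\mathcal L(S)+O_p(1)$, by Wilks' theorem for the saturated model.

If $\mathrm{pen}(\mathcal G)>\mathrm{pen}(\mathcal G^*)$, the difference is at least $1/((n+1)(n+2))$. So with probability tending to one, all such structures simultaneously score worse than $\mathcal G^*$.

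Now suppose that $\mathrm{pen}(\mathcal G)\le\mathrm{pen}(\mathcal G^*)$ and that $\mathcal G$ is not Markov equivalent to $\mathcal G^*$. By (10) and Theorem 1, $\Sigma_X\notin V(\mathcal G)$. These structures have at most $|\mathcal G^*|$ edges, so they give finitely many varieties. Their covariance matrices therefore avoid a fixed neighborhood of $\Sigma_X$.

The quantity $2(\mathcal L(\Sigma)-\mathcal L(S))/T$ is the sum of $\lambda-\log\lambda-1$ over the eigenvalues $\lambda$ of $S\Sigma^{-1}$. It is bounded away from zero for $\Sigma$ outside that neighborhood, once $S$ is close to $\Sigma_X$. So these structures lose an amount linear in $T$ in likelihood, and gain only $O(\log T)$ in penalty.

**(c)** After relabeling, the structure has the same variety and the same measurement edges as $\mathcal G^*$. Lemma 2 allows an arbitrary second parameter point, so it gives (9), with $\Lambda$ invertible. The diagonal of $\Sigma_X$ then determines $\Omega_X$. ∎

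### B.5 Proofs of Proposition 1 and Theorem 3

Call a path with at most three edges between two measured variables *short*. Its interior consists of one latent variable or two adjacent ones.

*Proof of Proposition 1.* Under Assumption 2, two latent variables share at most one measured child. They share none if they are adjacent or have a common latent neighbor. Otherwise some pair would be joined by two short paths. This gives (A3).

After the deletion in (A1), each remaining latent variable has at least four children. The matrices (4) that belong to different latent variables or latent edges have disjoint off-diagonal supports, and those of latent edges are nonzero. The triangle rule gives regularity.

In (A2), each latent variable has at least three available children. Each available measured variable has at most one parent in each of $\mathrm{pa}(i)$, $\mathrm{pa}(j)$, and $\mathrm{ne}(v)$. Hall's theorem gives the matching.

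With four pure children, (A2) and (A3) are immediate. For (A1), write a relation as in Lemma 1. Each latent variable keeps at least three pure children. The entries among pure children force all $c_{uu'}$ to vanish, and each $\delta_u$ to vanish on pure children. The entry between any other child $h$ of $u$ and a pure child of $u$ then forces $(\delta_u)_h=0$. ∎

*Proof of Theorem 3.* Put $D=\Delta+1$ and $P=\lceil12n/m\rceil$. Add the $6n$ measurement edges one at a time. When choosing a new child of $v$, exclude:

- measured variables that already have $P$ parents, of which there are at most $m/2$;
- children of latent variables within latent distance two of $v$, of which there are at most $6D^2$;
- measured variables joined by a short path to a child of $v$ or of a neighbor of $v$, of which there are at most $6D\cdot6DP$.

The total is at most $m/2+42D^2+432D^2n/m<m$, so a choice exists. The new short paths run from the chosen variable to the children of $v$ and of its neighbors. The second rule keeps their endpoints distinct. The third ensures that none joins a pair that was already joined. ∎

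### B.6 Proof of Proposition 2

Put $\kappa=\log m$. We use only $k=\Omega(\kappa^{20})$ and $k,\Delta=O(m/\kappa^{20})$. Since $n\le m^2$, all union bounds below are over polynomially many events.

Linear independence is an open condition. It therefore suffices to prove it for one specialization of $B$, or for a limit of specializations after invertible linear changes of the family.

**Concentration.** Let $Y$ be a sum of $[0,1]$-valued functions of independent random variables, each of which affects at most $D$ summands. If $\mathbb EY\le\mu$ and $0<\delta\le1$, then
$$\Pr\big(Y\ge(1+\delta)\mu\big)\le\exp\big(-\delta^2\mu/(3D)\big). \tag{11}$$
This is the usual Chernoff argument, with independence replaced by Finner's inequality $\mathbb E\prod_af_a\le\prod_a(\mathbb Ef_a^D)^{1/D}$ for nonnegative functions with this dependence pattern (Finner, 1992; Gavinsky et al., 2015).

**Step 1: cells and lines.** Put $z=\lceil\kappa^2\rceil$ and $r=\lceil\kappa^3\rceil$. Let $q=3^d$ be the least power of 3 exceeding $(2r+1)^3$. Partition $[m]$ into $q$ *cells* of nearly equal size, indexed by $\mathbb F_3^d$. With $N=m/q$ and $D=\Delta+2k$, we have
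$$pN=\Omega(\kappa^{11}),\qquad D=O(N/\kappa^{11}).$$

Greedily choose $r$ vectors in $\mathbb F_3^d$, any four of which are independent. A *line* is a coset of the span of one chosen vector. It consists of three cells, and there are $M=rq/3$ lines. We identify a line with the union of its cells. Two cells, possibly equal, are *close* if they lie on a common line, and *far* otherwise. The independence property gives:

- **(L1)** Two distinct cells lie on at most one common line.
- **(L2)** A cell off a line is close to at most one cell of that line.
- **(L3)** At most two cells are close to both of two given far cells.

Each latent variable $v$ independently picks a uniformly random line $K_v$ and a uniformly random ordering of its three cells. Specialize $b_v$ to be supported on $\mathrm{ch}(v)\cap K_v$.

Call an edge $v\to i$ *inner* if $i\in K_v$, and a latent edge $\{u,v\}$ *inner* if $K_u=K_v$. All other edges are *outer*. The matrices (4) of inner edges vanish on entries between far cells. By block triangularity, it suffices to prove two statements separately for generic loadings with these supports:

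- the outer matrices are independent on the entries between far cells;
- the inner matrices are independent.

**Step 2: distributing the outer edges.** Multiply the part of $b_v$ in the $s$-th cell of $K_v$ by $\tau^{s3^v}$, and let $\tau\to0$. On far entries, each outer matrix has a leading term supported on a single pair of cells. We *assign* the edge to that pair. Explicitly:

- An edge $v\to i$ uses the cell of $i$ and the first cell of $K_v$ far from it.
- A latent edge with $u>v$ uses the first cell of $K_u$ not on $K_v$, and the first cell of $K_v$ far from that one.

By (L1) and (L2), only the first or second cell of a line is ever used. Different pairs of cells can now be treated separately.

Fix far cells $\alpha,\gamma$. The edges assigned to them form a simple bipartite graph $\Gamma$. Its left vertices are the members of $\alpha$ and the latent variables whose lines contain $\alpha$. Its right vertices are defined likewise from $\gamma$. No latent variable is on both sides. Identify a measured vertex with its basis vector, and a latent vertex with the restriction of its loading vector to the relevant cell. We must show that the tensors $x\otimes y$, over the edges of $\Gamma$, are independent.

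The first cell of a line is uniform. Given the second cell, the first is uniform among $2r$ cells. By (L3), the probability that $\gamma$ is the first cell of $K_v$ far from $\alpha$ is therefore at most $(1+1/r)/q$. Given such a $K_v$, (L2) gives the same bound for the probability that $\alpha$ is the first cell of $K_u$ not on $K_v$.

Put $\rho=nk/m^2$ and $\sigma=\nu/m^2$, so that $2\rho+2\sigma\le1-\varepsilon$. By (11), w.o.p.:

- every measured vertex of $\Gamma$ has degree at most $(\rho+o(1))N$;
- every latent vertex of $\Gamma$ has degree at most $D$;
- at most $(2\sigma+o(1))N^2$ edges of $\Gamma$ join two latent vertices.

The graph $\Gamma$ depends only on the ordered lines and on the children of each latent variable *outside* its own line. Condition on these data. The supports of the latent vectors in $\Gamma$ are still independent random sets of density $p$.

**Step 3: independence of the outer matrices.** For each right latent vertex $v$, generate $\mathrm{ch}(v)\cap\gamma$ as an initial segment of a uniform ordering $\pi_v$ of $\gamma$, with independent binomial length. W.o.p. all lengths are at least $z$.

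For each left vertex $x$, let $Y_x\subseteq\gamma$ initially be its set of measured neighbors. Process the right latent vertices in a fixed order. When processing $v$, replace each edge $\{x,v\}$ by $\{x,j\}$, where $j$ is the first element of $\pi_v$ outside $Y_x$, and add $j$ to $Y_x$.

We always have $|Y_x|\le\deg_\Gamma(x)\le2|\gamma|/3$. Also, $\pi_v$ is independent of the current $Y_x$. So $j$ is among the first $z$ elements of $\pi_v$, except with probability at most $(2/3)^z$. Thus w.o.p. every chosen $j$ is a child of $v$.

Each replacement is a degeneration. Give the $s$-th child of $v$ in the order $\pi_v$ the loading $\tau^s$. From $x\otimes b_v$, subtract the appropriate multiples of the tensors $x\otimes e_{j'}$, $j'\in Y_x$, which belong to the family. After division by a power of $\tau$, the result tends to $x\otimes e_j$. So independence after the replacement implies independence before it.

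The final family consists of the tensors $x\otimes e_j$ with $x\in U_j:=\{x:j\in Y_x\}$. It remains to show that the vectors in each $U_j$ are independent.

Let $d_x$ be the number of right latent neighbors of $x$. The initial set $Y_x$ has size at most $D$. By symmetry, $j$ is added to it with probability at most $d_x/(|\gamma|-D)$. Moreover,
$$\sum_xd_x\le(\rho+2\sigma+o(1))N^2.$$
Each ordering $\pi_v$ affects at most $D$ of the sets $Y_x$. Applying (11), and adding the original neighbors of $j$, we obtain w.o.p.
$$|U_j|\le(2\rho+2\sigma+o(1))N\le|\alpha|-\varepsilon N/2.$$

The sets $U_j$ do not depend on the supports of the left latent vectors. Greedily match the latent members of $U_j$ to distinct children in $\alpha\setminus U_j$. Each step has at least $\varepsilon N/2$ available coordinates, so it fails with probability at most $(1-p)^{\varepsilon N/2}$. W.o.p. the matching exists, and then the vectors in $U_j$ are independent.

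**Step 4: independence of the inner matrices.** Now condition only on the lines and on the sizes $|\mathrm{ch}(v)\cap\alpha|$ for the cells $\alpha$ of $K_v$. W.o.p. these sizes lie in $[z,2pN]$. In each of the three cells, choose a uniform $z$-subset of the children of $v$. Let $Z_v$ be the union of these subsets, and take $b_v$ to be its indicator vector.

The data of different latent variables, and of one latent variable in different cells, are independent. A uniform $z$-subset of a cell lies in a given set of size $o(N)$ with probability at most $2^{-z}$.

Fix a line $K$ with cells $\alpha_1,\alpha_2,\alpha_3$, and call $v$ a *resident* if $K_v=K$. Consider only pairs of measured variables in two different cells of $K$. By (L1), inner matrices of other lines vanish on these pairs. By (11), w.o.p. there are at most $2m^2/(kM)=6N/(pr)$ residents, with at most $2m^2/M^2=18N^2/r^2$ latent edges among them.

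Say that a resident $v$ *covers* the pairs between $Z_v$ and $\mathrm{ch}(v)\cap K$. An edge $\{u,v\}$ between residents covers the pairs between $Z_u$ and $Z_v$. The corresponding inner matrices vanish on the pairs that they do not cover.

Let $\deg_K(v)$ be the number of resident neighbors of $v$. The number of covered pairs containing a given $i$ is at most
$$\sum_{v\text{ resident}}\Big(3z\,\mathbf 1[i\in\mathrm{ch}(v)]+\big(6pN+3z\deg_K(v)\big)\mathbf 1[i\in Z_v]\Big).$$
The summands are independent and of size $O(zD)=O(N/\kappa^9)$. The expectation is $O(zN/r+z^2N/r^2)=O(N/\kappa)$. So w.o.p. every $i$ lies in only $o(N)$ covered pairs.

Take a linear relation among the inner matrices, with coefficients $\delta_v$ and $c_{uv}$ as in Lemma 1.

*Latent edges.* Fix an edge $\{u,v\}$ between residents. Reveal everything except the data of $u$ in $\alpha_1$ and of $v$ in $\alpha_2$. Within $\alpha_1$, the union of $\mathrm{ch}(v)$ and the sets $Z_{v'}$, over resident neighbors $v'\ne u$ of $v$, has size $o(N)$. So w.o.p. some $i\in Z_u\cap\alpha_1$ lies outside this union.

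No pair containing $i$ is covered by $v$, or by an edge at $v$ other than $\{u,v\}$. Consider the set of $j\in\alpha_2$ for which $\{i,j\}$ is covered by something other than $\{u,v\}$. This set does not depend on the unrevealed data of $v$, and it has size $o(N)$. W.o.p. some $j\in Z_v\cap\alpha_2$ lies outside it. The entry $(i,j)$ then gives $c_{uv}=0$.

*Measurement edges.* Fix a resident $v$, and let $F$ be the graph of pairs covered by the other residents. It is independent of the data of $v$ and has maximum degree $o(N)$. For each $i\in K$, w.o.p. we can successively choose $j,j'\in Z_v$ in the two other cells so that no pair in $\{i,j,j'\}$ belongs to $F$. The relation forces $\delta_v\circ b_v$ to vanish on these three pairs. If $i\notin Z_v$, the entry $(i,j)$ gives $(\delta_v)_i=0$. If $i\in Z_v$, the triangle rule gives the same conclusion.

Hence the relation is trivial, and $\mathcal G$ is regular w.o.p. ∎

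### B.7 Proofs of Theorem 4 and Proposition 3

*Proof of Theorem 4(a).* Fix $v,i,j$. W.o.p. $|\mathrm{ch}(v)|\le2k=o(m)$.

Given $\mathrm{ch}(v)$, the structure in (A1) follows the same random model on $(1-o(1))m$ measured variables. Appendix B.6, with $\varepsilon/2$ in place of $\varepsilon$, shows that it is regular w.o.p.

For (A2), condition also on $\mathrm{pa}(i)$ and $\mathrm{pa}(j)$. W.o.p. each has size at most $np+o(m)\le(1-\varepsilon)m/2+o(m)$. So at most $(1-\varepsilon+o(1))m$ latent variables must be matched into $(1-o(1))m$ measured variables. The edges between these two sets are still independent. Each greedy step fails with probability at most $(1-p)^{\varepsilon m/2}$.

In (A3), the relevant count is binomial with mean at least $k/2$, so it is at least four w.o.p. A union bound completes the proof. ∎

*Proof of Theorem 4(b).* By the Chernoff bound, w.o.p. $|\mathcal G^*|>m(m+1)/2$. Fix $\Omega_L=I$, which leaves only finitely many rescalings. There are then more parameters than entries of $\Sigma_X$. By the constant rank theorem, a generic real parameter point lies on a fiber of positive dimension.

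Now consider the structure with $m$ independent latent variables and triangular $B$. It generates every positive definite matrix $\Sigma$, by a Cholesky factorization of $\Sigma-\delta I$ for small $\delta>0$. It has $m(m+1)/2<|\mathcal G^*|$ edges, so its score is strictly smaller than that of $\mathcal G^*$. ∎

*Proof of Proposition 3.* Fix $s$ disjoint pairs of measured variables. The number of latent variables that are a common parent of at least one pair is binomial, with mean
$$n\big(1-(1-p^2)^s\big)\ge\tfrac n2\min(1,sp^2)\ge\tfrac s2\log^2m.$$
It is less than $s$ with probability at most $\exp(-s\log^2m/16)$. There are at most $m^{2s}$ choices of the pairs. By a union bound and Hall's theorem, w.o.p. every family of disjoint pairs has distinct common parents.

Let $A,A'\subseteq[m]$ have equal size. Pair the elements of $A\setminus A'$ with those of $A'\setminus A$, and choose distinct common parents for these pairs. Set the corresponding loadings to one and all other edge coefficients to zero, and take unit noise variances. Then $(\Sigma_X)_{A,A'}$ is a permutation matrix. Its determinant is therefore a nonzero polynomial in the parameters. ∎
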